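# Sharp Small-Noise Steady-State Costs for Stochastic Nonlinear Systems with Critical Uncontrollable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Contraction metrics certify a steady-state mean squared tracking error of order $g^2$, where $g$ is the noise intensity. This paper studies what causal controllers can achieve when no such metric exists. The cost is mean squared error plus mean squared control effort, and the noise is assumed to excite the linearly uncontrollable modes. We first prove a gap: along a desired trajectory with uniformly bounded local dynamics, a cost below a small multiple of $g^{4/3}$ at one small noise level forces the linearization to admit a contraction metric. We then treat equilibria whose unstabilizable modes lie on the imaginary axis. If the leading nonlinearity can push these modes in every direction, and large excursions can be recovered at bounded expected cost, the optimal long-run cost has exact order $g^{(4j+2k-4)/(2jk-1)}$. Here $j$ is the size of the largest unstabilizable Jordan block and $k$ is the order of the nonlinearity. For $k=2$ and integrator chains of equal length, we also identify the leading constant, as the value of a linear stochastic control problem whose running cost is a semidefinite program. Under the same recovery condition, driftless systems with independent inputs and degree of nonholonomy $k$ have exponent $2k/(2k-1)$. The optimal cost is asymptotic to $3^{2/3}g^{4/3}$ for a parked unicycle, and to a constant times $g^{8/7}$ for an asymmetric spacecraft with two principal-axis torques.

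## I. Introduction

How accurately can feedback hold a noisy nonlinear system on a desired trajectory? The CV-STEM method of Tsukamoto and Chung [1] gives an upper bound. If a contraction metric satisfies a Riccati inequality and a companion matrix inequality, the steady-state mean squared error is at most a multiple of $g^2$, and convex optimization is used to make the multiple small.

Two questions remain. Is a metric necessary for this accuracy? And what is the best accuracy without one? The second question arises for a parked wheeled robot and for a spacecraft that has lost an actuator. Both are controllable, but their linearizations are not stabilizable. Changing the state-dependent coefficient form $f(x)=A(x)x$ does not help, since every continuous form equals the Jacobian at the equilibrium.

### A. Contributions

We optimize over all causal controllers, including dynamic and randomized ones. Every result assumes locally bounded smooth dynamics and noise that excites the linearly uncontrollable modes (Assumption 1). The upper bounds also assume that large excursions can be recovered (Assumption 2).

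1) Along a time-varying desired trajectory, a steady-state cost below $\epsilon_0g^{4/3}$ at one small $g$ implies that the Riccati inequality of [1] is feasible for the linearization (Theorem 1). At an equilibrium, no exponent strictly between $4/3$ and $2$ occurs (Corollary 1).

2) At an equilibrium whose unstabilizable modes lie on the imaginary axis, the cost is at least of order $g^{(4j+2k-4)/(2jk-1)}$. This order is attained if the leading nonlinearity is two-sided in the sense of Definition 1 (Theorem 2).

3) For two-sided quadratic nonlinearities and integrator chains of equal length, we determine the leading constant. Controllers built from solutions of a semidefinite program (SDP) approach it (Theorem 3).

4) Underactuated Lagrangian systems without potential or friction have cost at least of order $g^{8/7}$, and an algebraic test decides whether this order is attained (Corollary 2). For bracket-generating driftless systems, the degree of nonholonomy determines the exponent (Theorem 4). Both statements assume independent inputs.

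### B. Related Work

Stochastic contraction analysis gives mean-square bounds [1]–[3] and concentration bounds [4] once a metric is known. Deterministic converse results appear in [5], [6]. Classical small-noise expansions are developed in [7]. Small-noise ergodic control is studied in [8] for fully actuated systems with hyperbolic equilibria. These works do not treat the optimal steady-state cost when the linearization is not stabilizable, and we know of no earlier sharp asymptotics for that problem.

Moving linearly uncontrollable modes by small oscillations is a standard deterministic technique [9, Ch. 8], [10]. The quadratic form in Corollary 2 is the one used in the controllability tests of [11]. Our limit problem is a singular control problem of the kind studied in [12], [13].

The closest asymptotic work is that of Cai, Rosenbaum, and Tankov [14], who reduce tracking with small proportional or fixed intervention costs to ergodic control of Brownian motion. The scaling balance behind the exponent $4/3$ is familiar from that literature. There, the error is directly actuated and the intervention cost is given. Here the cost is quadratic, and the effective intervention cost must be derived from the nonlinear dynamics.

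We also use the link between weak observability and stabilizability [15], the covariance viewpoint behind the Kalman–Yakubovich–Popov lemma [16], and privileged coordinates [17], [18].

### C. Paper Organization

Section II formulates the problem and proves the gap. Section III finds the exponents, and Sec. IV finds the leading constant. Section V treats Lagrangian and driftless systems, Sec. VI works out two examples, and Sec. VII concludes.

### D. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $\|\cdot\|_2$ for the $\mathcal L_2$ norm on the time interval in use. Also, $\operatorname{sym}(X)=(X+X^\top)/2$, and $\mathscr L$ is the infinitesimal generator. Positive constants $c,C$ may change from line to line and never depend on $g$. Subscripts record additional dependence. We write $a\asymp b$ for $cb\le a\le Cb$. Estimates are stated for sufficiently small $g>0$.

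## II. Steady-State Performance and Contraction Metrics

### A. Problem Formulation

After subtraction of the desired state and input, the tracking error $x\in\mathbb R^n$ and the feedback input $u\in\mathbb R^m$ satisfy the Itô equation
$$dx=(f(x,t)+B(x,t)u)\,dt+gG(x,t)\,dW,\qquad f(0,t)=0,\quad x(0)=0.\tag{1}$$
An admissible control consists of a filtered probability space, a Wiener process $W$, a progressively measurable and locally square-integrable $u$, and a continuous adapted solution defined for all $t\ge0$. With $\ell=|x|^2+|u|^2$, the optimal long-run cost is
$$J(g)=\inf_u\ \limsup_{t\to\infty}\frac1tE\int_0^t\ell\,dt'.\tag{2}$$
Put $A=\partial_xf(0,t)$, $B_0=B(0,t)$, and $G_0=G(0,t)$.

**Assumption 1.** The functions $f,B,G$ and each of their $x$-derivatives are continuous and bounded on $\mathbb B\times[0,\infty)$. Every solution of $\dot\psi=-A^\top\psi$ satisfies
$$\int_t^{t+1}|\psi|^2\le C\int_t^{t+1}\big(|B_0^\top\psi|^2+|G_0^\top\psi|^2\big),\qquad t\ge0.\tag{3}$$

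For time-invariant systems, (3) says that $(A,[B_0\ G_0])$ is controllable. Assumption 1 is in force throughout.

The remainder $N=f+Bu-Ax-B_0u$ has *order $k$*, for an integer $k\ge2$, if
$$|N|\le C|x|^{k-1}(|x|+|u|),\qquad x\in\mathbb B.\tag{4}$$
This always holds with $k=2$.

**Remark 1.** Outside $\mathbb B$, the theorems use only path continuity, the bound $\ell\ge1$, and Assumption 2 below. They therefore apply on a manifold when (1) holds in a chart containing $\mathbb B$.

We repeatedly use a time shift. Suppose that (1) is time-invariant and $J(g)<\bar J$, and fix $T$. Take a control with cost below $\bar J$, and restart the clock at an independent time uniformly distributed on a sufficiently long interval. The resulting solution has a random initial state and satisfies
$$E\,\ell(t)\le\bar J,\qquad 0\le t\le T.\tag{5}$$

### B. Main Result 1: Necessity of a Contraction Metric

**Lemma 1.** Suppose that (4) holds. There are $c_0,C>0$ with the following property. Let $T\ge1$ and $g^2\le\bar J\le c_0/T$, and suppose that $E\,\ell(t)\le\bar J$ on $[t_0,t_0+T]$. On this interval,
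$$E\sup_t\min(|x|^2,1)\le C\bar JT,\tag{6}$$
and every solution of $\dot\psi=-A^\top\psi$ satisfies
$$g\|\psi\|_2\le C\Big(\sqrt{\bar J}\,|\psi(t_0+T)|+\sqrt{\bar JT}\,\|B_0^\top\psi\|_2+\frac{(\bar JT)^{k/2}}{\sqrt T}\|\psi\|_2\Big).\tag{7}$$

*Proof:* Take $t_0=0$. Let $\theta$ be the first exit time from the interior of $\mathbb B$, capped at $T$. Before $\theta$, the drift of $|x|^2$ is at most $C(\ell+g^2)$. Its martingale part has expected quadratic variation at most $Cg^2\bar JT$. Doob's inequality gives (6).

On $\{\theta=T\}$, we have
$$\begin{aligned}\psi(0)^\top x(0)+g\int_0^T\psi^\top G_0\,dW={}&\psi(T)^\top x(T)-\int_0^T\psi^\top(B_0u+N)\,dt\\&-g\int_0^\theta\psi^\top(G-G_0)\,dW.\end{aligned}$$
Given $x(0)$, the left side is Gaussian with standard deviation $g\|G_0^\top\psi\|_2$. Its modulus is at least half this number with probability greater than $0.6$.

For small $c_0$, Markov's inequality and (6) give an event of probability at least $1/2$ on which $\theta=T$,
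$$|x(T)|^2\le C\bar J,\qquad \sup|x|^2+\|u\|_2^2\le C\bar JT,\qquad \int_0^T|\psi|\ell\le C\bar J\sqrt T\|\psi\|_2,$$
and the last term of the identity has modulus at most $Cg\sqrt{\bar J}\|\psi\|_2$.

The two events intersect. Since $|N|\le C|x|^{k-2}\ell$, it follows that $g\|G_0^\top\psi\|_2$ is bounded by the right side of (7) plus $Cg\sqrt{\bar J}\|\psi\|_2$. Apply (3), use $g\le\sqrt{\bar JT}$, and absorb the extra term using $\bar J\le c_0$. ∎

**Theorem 1.** There are $\epsilon_0,g_0>0$, depending only on the bounds in Assumption 1, such that the following holds. Suppose that, for one $g\in(0,g_0]$, some admissible control achieves
$$\limsup_{t\to\infty}E\,\ell(t)<\epsilon_0g^{4/3}.$$
Then there exist $\gamma>0$ and a bounded, uniformly positive definite $M(t)$ with
$$\dot M+2\operatorname{sym}(MA)-MB_0B_0^\top M+\gamma M^2\preceq0.\tag{8}$$
If (1) is time-invariant, the condition $J(g)<\epsilon_0g^{4/3}$ suffices, and it implies that $(A,B_0)$ is stabilizable.

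*Proof:* Apply (7) with $k=2$, $T=g^{-2/3}$, and $\bar J=\epsilon_0g^{4/3}$. Its last term is $C\epsilon_0g\|\psi\|_2$, which can be absorbed. For small $\epsilon_0$ and all large $t$, squaring gives
$$\frac1T\int_{t-T}^t|\psi|^2\le\frac12|\psi(t)|^2+T\int_{t-T}^t|B_0^\top\psi|^2.$$
In the time-invariant case, this follows from (5).

For large $a$ and $b\ge a+2T$, integration over $t\in[a+T,b]$ yields
$$\int_{a+T}^{b-T}|\psi|^2\le\int_{b-T}^b|\psi|^2+2T^2\int_a^b|B_0^\top\psi|^2.$$
Since $A$ is bounded, $|\psi|$ changes by a bounded factor over intervals of bounded length. Hence some number $\kappa$, which may depend on $g$ and the control, satisfies
$$|\psi(a)|^2+\int_a^b|\psi|^2\le\kappa\Big(|\psi(b)|^2+\int_a^b|B_0^\top\psi|^2\Big),\qquad 0\le a\le b.\tag{9}$$

Take $b=a+4\kappa^2$. Apply (9) on $[a,t]$, average over $t\in[a,b]$, and apply (9) again. This gives
$$|\psi(a)|\le\tfrac12|\psi(b)|+\sqrt{\kappa+1}\,\|B_0^\top\psi\|_2.$$
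By separation of convex sets, the linearization can be steered from any $x(a)$ to $|x(b)|\le|x(a)|/2$ with $\|u\|_2\le\sqrt{\kappa+1}\,|x(a)|$.

Repeating this step bounds its infinite-horizon quadratic value function $x^\top M(t)x$ uniformly. This value function satisfies the Riccati equation [19]
$$\dot M+2\operatorname{sym}(MA)-MB_0B_0^\top M+I=0.$$
Boundedness of $A$ and $B_0$ gives $M\succeq cI$. Taking $\gamma=(\sup_t\|M(t)\|)^{-2}$ proves (8). ∎

### C. From Local Maneuvers to Steady-State Bounds

From now on, (1) is time-invariant. Noise can drive the state far from the target, so upper bounds need a global hypothesis.

**Assumption 2 (Recovery).** For each $r>0$ there is $C_r$ such that, for all small $g$, every $x\in\mathbb B$ can be brought into $r\mathbb B$ at expected accumulated cost at most $C_r$, by a control depending measurably on $x$.

**Lemma 2.** Suppose that the coefficients are smooth on the whole state space, and that bounded inputs can steer the noise-free system from any state to any neighborhood of $0$. Suppose also that a smooth feedback and a proper $C^2$ function $V\ge0$ satisfy $\mathscr LV\le-\ell$ outside a fixed compact set for all $g\le1$. Then Assumption 2 holds.

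*Proof:* See Appendix A. ∎

A *stage* is a control, depending measurably on the initial state, that is applied up to a bounded stopping time.

**Lemma 3.** Suppose that Assumption 2 holds. Let $\Omega(\rho)$, $0<\rho\le1$, be increasing neighborhoods of $0$. Let $\beta\ge1$ and $\rho_1\le1/\beta$. Assume that these objects are independent of $g$, and let $0<\rho_0(g)\le\rho_1$.

Suppose that, for every $\rho\in[\rho_0,\rho_1]$ and every initial state in $\Omega(\rho)$, there is a stage of expected cost at most $C\rho$ that ends in $\mathbb B$ with one of three outcomes:

- *Success:* it lasts $T(\rho)$ and ends in $\Omega(\rho/2)$.
- *Slip:* it ends in $\Omega(\beta\rho)$. This outcome has probability at most $1/(8\beta)$.
- *Abort:* this outcome has probability at most $\rho/(8\rho_1)$.

Then $\Omega(\rho_0)$ can be reached from $\Omega(\rho)$ at expected cost at most $C\rho$, and $J(g)\le C\rho_0/T(\rho_0)$.

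*Proof:* Replace the label $\rho$ by $\rho/2$ after a success, and by $\beta\rho$ after a slip with $\beta\rho\le\rho_1$. In the remaining cases, recover to $\Omega(\rho_1)$ and use the label $\rho_1$.

Recovery has probability at most $\rho/(4\rho_1)$, so each step has expected cost at most $C\rho$. The new label has expectation at most $3\rho/4$. Summing a geometric series shows that the label falls to at most $\rho_0$ after finitely many steps, at expected total cost at most $C\rho$.

We next record a renewal bound. Suppose that a control consists of cycles, each of conditional expected cost at most $a$. Suppose that each cycle begins with a phase of uniformly bounded length whose conditional mean is at least $b$. Optional stopping bounds the expected number of cycles begun by time $t$ by $t/b+O(1)$. Thus
$$J(g)\le a/b.\tag{10}$$
Let a cycle be one stage with label $\rho_0$, followed by a return to $\Omega(\rho_0)$. Then (10) applies with $a=C\rho_0$ and $b=T(\rho_0)/2$. ∎

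**Corollary 1.** Under Assumption 2, either $(A,B_0)$ is stabilizable and $J(g)\le Cg^2$, or it is not and $J(g)\ge\epsilon_0g^{4/3}$.

*Proof:* The second case is Theorem 1. In the first case, take $\Omega(\rho)=\sqrt\rho\,\mathbb B$. Apply a stabilizing linear feedback for a fixed time over which the linearized flow has norm at most $1/4$. Declare a slip if $|g\int G\,dW|$ reaches $\delta\sqrt\rho$. For small $\delta$ and $\rho_1$, variation of constants and Doob's inequality verify Lemma 3 with $\rho_0=Cg^2$. ∎

## III. Main Result 2: Noise Exponents for Critical Modes

### A. Problem Formulation

Let $\mathcal S$ be the sum of the controllable subspace of $(A,B_0)$ and the stable subspace of $A$. Suppose that $\mathcal S\ne\mathbb R^n$. Choose a surjection $\Pi:\mathbb R^n\to\mathbb R^{n_0}$ with kernel $\mathcal S$, and put $z=\Pi x$. Then $\Pi B_0=0$ and $\Pi A=A_z\Pi$, where we take $A_z$ in real Jordan form.

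The system is *critical of index $j$* if the spectrum of $A_z$ lies on the imaginary axis and its largest complex Jordan block has size $j$. In this case $A_z=D+Q$, where $D$ is skew-symmetric, $Q$ is nilpotent, and $DQ=QD$. The Jordan basis gives an orthogonal $D$-invariant decomposition
$$\mathbb R^{n_0}=V_0\oplus\dots\oplus V_{j-1},\qquad V_i=Q^iV_0.$$
Let $P_0$ be the projection onto $V_0$. Under (4), let $N_k$ be the homogeneous part of $N$ of degree $k$.

**Definition 1.** A *loop* is a solution $h=(y,w)$ of $\dot y=Ay+B_0w$ on $\mathbb R$, with $w$ bounded, that vanishes outside some interval $[0,\tau]$. Its *yield* is
$$Y(h)=\int e^{-Dt}P_0\Pi N_k(h(t))\,dt\in V_0.$$
The nonlinearity is *two-sided* if, for every nonzero $p\in V_0$, some loop has $p^\top Y(h)>0$.

A loop leaves $z$ unchanged to first order. Its yield measures the displacement produced by the leading nonlinearity.

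### B. Lower Bound and Feedback Control Design

**Theorem 2.** Suppose that the system is critical of index $j$ and satisfies (4). Put
$$\vartheta(j,k)=\frac{4j+2k-4}{2jk-1}.$$
Then $J(g)\ge cg^{\vartheta(j,k)}$. If the nonlinearity is two-sided and Assumption 2 holds, then $J(g)\asymp g^{\vartheta(j,k)}$.

*Proof:* We prove the lower bound in a) and verify Lemma 3 in b)–e).

*a) Lower bound.* Put $T=g^{-(2k-2)/(2jk-1)}$, and suppose that $J(g)<\bar J=\epsilon g^\vartheta$. Choose $p$ with $(Q^\top)^{j-1}p\ne0$, and set $\psi(t)=\Pi^\top e^{A_z^\top(T-t)}p$. Then $B_0^\top\psi=0$ and $\|\psi\|_2\ge cT^{j-1/2}$.

For fixed $\epsilon$, we have $g^2/\bar J\to0$ and $\bar JT\to0$. Hence (5) and (7) give
$$g\le C\big(\sqrt{\bar J}\,T^{1/2-j}+(\bar JT)^{k/2}T^{-1/2}\big)=C(\epsilon^{1/2}+\epsilon^{k/2})g.$$
This is impossible for small $\epsilon$.

*b) Loops and neighborhoods.* Multiplying a loop by $\lambda>0$ multiplies its yield by $\lambda^k$. Delaying it by $t$ multiplies its yield by $e^{-Dt}$, which is arbitrarily close to $I$ for arbitrarily large $t$. Yields of disjointly supported loops add. The closure of the set of yields is therefore a convex cone, and two-sidedness makes it all of $V_0$.

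Given $\delta\in(0,1)$, fix finitely many loops on a common interval $[0,\tau]$ whose yields approximate each unit vector of $V_0$ within $\delta$.

Choose $K_0$ so that $A_K=A+B_0K_0$ is Hurwitz on $\mathcal S$. Then $\mathcal S$ has an $A_K$-invariant complement. Write $x=x_s+Zz$ for the corresponding decomposition. For $0<\rho\le1$, let $\Delta$ act as $T^i$ on $V_i$, where
$$T=T(\rho)=\rho^{-\frac{k-1}{2j-1}},\qquad |x|_\rho=\rho^{-k/2}\big(|x_s|+|\Delta^{-1}z|\big).$$
For a new small constant $\epsilon$, set $\Omega(\rho)=\{|x|_\rho\le\epsilon\}$ and $s=\epsilon\rho^{k/2}$. Each $\rho^{k/2}T^i$, $0\le i<j$, is a power of $\rho$ with exponent in $[1/2,k/2]$. Consequently,
$$\lambda^{-k/2}|x|_\rho\le|x|_{\lambda\rho}\le\lambda^{-1/2}|x|_\rho,\qquad\lambda\ge1.\tag{11}$$

*c) The stage.* Start in $\Omega(\rho)$. By invertibility of a Vandermonde matrix, there are $b_0,\dots,b_{j-1}\in V_0$ with
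$$\sum_{l=0}^{j-1}e^{-Ql/(2j)}b_l=-\Delta^{-1}z(0),\qquad |b_l|\le Cs.$$
At time $t_l=lT/(2j)$, start a scaled copy of one of the fixed loops, with yield within $\delta|b_l|$ of $e^{Dt_l}b_l$. For small $\rho$, these loops have disjoint supports in $[0,T/2]$. Their sum $h=(y,w)$ satisfies $|h|\le C_\delta s^{1/k}$ and $\Pi y=0$. Apply
$$u=w+K_0(x-y).\tag{12}$$
Then $x'=x-y$ satisfies $dx'=(A_Kx'+N)dt+gG\,dW$.

Since $\Delta^{-1}Q\Delta=Q/T$, the matrix
$$\Psi(t)=\Delta^{-1}e^{-A_zt}\Pi=e^{-Qt/T}e^{-Dt}\Delta^{-1}\Pi$$
is bounded on $[0,T]$, and $|\Psi x|\asymp|\Delta^{-1}z|$. Moreover,
$$\Psi(t)x(t)=\Delta^{-1}z(0)+\int_0^t\Psi\,(N\,dt'+gG\,dW).\tag{13}$$
As $\Delta^{-1}=P_0+O(1/T)$, our choice of loops gives
$$\Big|\Delta^{-1}z(0)+\int_0^T\Psi N_k(h)\,dt\Big|\le C\delta s+C_\delta s/T.\tag{14}$$

Let $\mathcal M=g\int(\Psi G,G)\,dW$, with the two components stacked. The stage succeeds if $|\mathcal M|<\delta s$ on $[0,T]$. If $|\mathcal M|$ reaches $\delta s$, finish any loop in progress and declare a slip. If it reaches $2\delta s$ before that loop ends, abort immediately instead.

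*d) Pathwise estimates.* For a constant $\bar C$, put
$$r=\bar CsT^{j-1}=\bar C\epsilon\sqrt{\rho/T}.$$
As long as the stage runs and $|x'|\le r$, Taylor's theorem gives
$$\begin{aligned}\int|N-N_k(h)|\,dt&\le C_\delta\big(s^{1+1/k}+s^{1-1/k}r\big)+Cr^kT\\&\le\big(C_\delta\rho^{1/2}+C_\delta\bar CT^{-1/2}+C\bar C^k\epsilon^{k-1}\big)s.\end{aligned}\tag{15}$$
Given $\delta$ and $\bar C$, choose $\epsilon$ and then $\rho_1$ so that this is at most $\delta s$ for $\rho\le\rho_1$.

We also have $\int|N_k(h)|\le C_\delta s$. Integration by parts bounds the stochastic convolution in the stable component $x_s'$ by $C\sup|\mathcal M|$. Together with (13), these estimates give
$$|x_s'|+|\Delta^{-1}z|\le C'_\delta s,$$
where $C'_\delta\ge1$ does not depend on $\bar C$ or $\epsilon$. Take $\bar C$ to be a sufficiently large multiple of $C'_\delta$. Then $|x'|\le r/2$, so the estimates hold throughout the stage. For small $\rho_1$, the state stays in $\mathbb B$.

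By (11), a slip ends in $\Omega(\beta\rho)$ with $\beta=(C'_\delta)^2$. On success, (13)–(15) and the decay of $x_s'$ on $[T/2,T]$ give
$$|x(T)|_\rho\le\big(C\delta+C_\delta/T+C_\delta e^{-cT}\big)\epsilon.$$
Here $C$ is independent of $\delta$. If $\delta$ is chosen small at the outset and $\rho_1$ is then decreased, (11) gives $x(T)\in\Omega(\rho/2)$. In all cases the cost is at most $C_\delta s^{2/k}+Cr^2T\le C\rho$.

*e) Probabilities.* Define $\rho_0$ by $s^2=\bar Kg^2T$, where $\bar K\ge1$ is a constant. For $\rho\ge\rho_0$, Doob's inequality bounds the slip probability by $C/(\bar K\delta^2)$. This is at most $1/(8\beta)$ for large $\bar K$.

An abort requires a martingale increment of size $\delta s$ within time $\tau$ of a stopping time. By the exponential martingale inequality, its probability is at most
$$Ce^{-c_\delta s^2/g^2}\le Ce^{-c_\delta T(\rho_0)}.$$
Finally,
$$\rho_0\asymp g^{\frac{4j-2}{2jk-1}},\qquad T(\rho_0)\asymp g^{-\frac{2k-2}{2jk-1}}.$$
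The abort probability is thus smaller than every power of $g$. Lemma 3 gives $J(g)\le C\rho_0/T(\rho_0)\le Cg^\vartheta$. ∎

**Remark 2.** Every exponent $\vartheta(j,k)$ occurs. Let $\varsigma$ be smooth and periodic, with $\varsigma(a)=a$ on $[-1,1]$. On the corresponding torus, take $G=I$ and
$$\dot y_1=u_1,\quad\dot y_2=u_2,\quad\dot z_i=\varsigma(z_{i+1})\ (i<j),\quad\dot z_j=\varsigma(y_1)^{k-1}\varsigma(y_2).$$
Loops with $y_1\ge0$ and $y_2=\pm y_1$ show two-sidedness. Holding $y_1=1$, one can steer $z_j,\dots,z_1$ to zero in turn by slow motions, and then move $y_1$ to zero with $y_2=0$. Hence Lemma 2 applies.

## IV. Main Result 3: The Optimal Constant via Convex Optimization

In this section $k=2$, and the unstabilizable modes are integrator chains of equal length:
$$z=(z_1,\dots,z_j),\quad z_i\in\mathbb R^{n_1},\quad(A_zz)_i=z_{i+1},\quad z_{j+1}=0.\tag{16}$$
Let $B_z$ be the inclusion of the last block. Put $F=B_z^\top\Pi N_2$ and $G_z=B_z^\top\Pi G_0$. The yield of a loop is then identified with $\int F(h)\,dt$.

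### A. Convex Optimization Formulation

Write $\mathbf A=[A\ B_0]$, $\mathbf I=[I\ 0]$, $\boldsymbol\Pi=[\Pi\ 0]$, and $\hat a=(a,0,\dots,0)$. Let $F[\cdot]$ be the linear map on symmetric matrices with $F[hh^\top]=F(h)$. For $a,v\in\mathbb R^{n_1}$, consider the SDP
$$\begin{aligned}L(a,v)=\min_{\Sigma\succeq0}\ &\operatorname{Tr}\Sigma\\ \text{s.t. }&\operatorname{sym}(\mathbf A\Sigma\mathbf I^\top)=0,\quad\boldsymbol\Pi\Sigma\boldsymbol\Pi^\top=\hat a\hat a^\top,\quad F[\Sigma]=v.\end{aligned}\tag{17}$$
Its value is $+\infty$ if it is infeasible. It gives the cheapest stationary motion of the linearization that has offset $z=\hat a$ and produces mean nonlinear drift $v$.

The function $L_0=L(0,\cdot)$ is convex and positively homogeneous. Define the set of equilibria
$$\mathcal E(a)=\{\mu:\mathbf A\mu=0,\ \boldsymbol\Pi\mu=\hat a\}.$$
It contains $\iota a=(Z\hat a,K_0Z\hat a)$, since $A_KZ\hat a=ZA_z\hat a=0$.

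**Lemma 4.** Under (16), the following statements hold.

a) $L(a,v)=\min_{\mu\in\mathcal E(a)}\{|\mu|^2+L_0(v-F(\mu))\}$.

b) If $L(a,v)<\infty$ and $\delta>0$, then for all large $\tau$ there is a loop $h$ on $[0,\tau]$ with
$$\frac1\tau\int_0^\tau|\iota a+h|^2\le L(a,v)+\delta,\qquad\Big|\frac1\tau\int_0^\tau F(\iota a+h)-v\Big|\le\delta.$$

c) The nonlinearity is two-sided if and only if $L_0$ is finite everywhere. In that case $L(a,v)\asymp|a|^2+|v|$, and
$$L(a+a',v+v')\le L(a,v)+C\big(|v'|+|a'|^2+|a'|L(a,v)^{1/2}\big).\tag{18}$$

*Proof:* a) If $\mu\in\mathcal E(a)$ and $\Sigma'$ is feasible for $L_0(v-F(\mu))$, then $\mu\mu^\top+\Sigma'$ is feasible for (17).

Conversely, let $\Sigma$ be feasible. If $a=0$, take $\mu=0$. Otherwise take $\mu=\Sigma\boldsymbol\Pi^\top\hat a/|a|^2$. Cauchy–Schwarz gives $\Sigma'=\Sigma-\mu\mu^\top\succeq0$. Also $\boldsymbol\Pi\mu=\hat a$, so $\boldsymbol\Pi\Sigma'=0$. Multiply the first constraint on the left by $\Pi$ and use $A_z\hat a=0$. This gives $\hat a(\mathbf A\mu)^\top=0$. Hence $\mu\in\mathcal E(a)$, and $\Sigma'$ is feasible for $L_0(v-F(\mu))$.

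b) Take an optimal pair $\mu,\Sigma'$, and put $K_1=\Sigma'_{ux}(\Sigma'_{xx})^+$, using the Moore–Penrose inverse. The first constraint says that congruence by $e^{(A+B_0K_1)t}$ preserves $\Sigma'_{xx}$. Write $\Sigma'_{xx}=\frac1n\sum_{i=1}^ny_iy_i^\top$, and define
$$h_i(t)=\begin{bmatrix}I\\K_1\end{bmatrix}e^{(A+B_0K_1)t}y_i.$$
For all $t$, the matrix $\frac1n\sum h_ih_i^\top$ equals $\Sigma'$ minus a positive semidefinite term in the $uu$ block. This term does not affect $F$, because (1) is input-affine.

The $2n$ trajectories $\mu-\iota a\pm h_i$ are bounded on $\mathbb R$ and have states in $\mathcal S$. Since $A$ is Hurwitz on $\mathcal S$ modulo the controllable subspace, these states lie in the controllable subspace. Follow each trajectory for an equal time, and join them to one another and to $0$ by bounded unit-time transitions. The signs cancel the cross terms with $\mu$. The transitions contribute $O(1/\tau)$ to both averages.

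c) For any loop, $\int hh^\top dt$ is feasible for $L_0(Y(h))$. Under two-sidedness, the convex cone $\{L_0<\infty\}$ therefore lies in no closed half-space, so it is the whole space. The converse follows from b).

If $L_0$ is finite, it is subadditive and at most $C|v|$. Replacing $\mu$ by $\mu+\iota a'$ in a) gives (18), and hence the upper bound on $L$. The lower bound follows from the last two constraints in (17). ∎

Thus two-sidedness can be checked by $2n_1$ SDP feasibility tests, one for each signed coordinate vector.

### B. Asymptotically Optimal Control

Consider the following problem, which does not involve $g$:
$$d\xi=(A_z\xi+B_zv)\,d\sigma+B_zG_z\,dW,\quad\xi(0)=0,\qquad\Lambda_S=\inf_vE\int_0^SL(\xi_1,v)\,d\sigma.\tag{19}$$
A *relaxed solution* on $(0,S)$ has an arbitrary initial state and adapted processes satisfying
$$d\xi=A_z\xi\,d\sigma+B_z\big(F(\mu)\,d\sigma+d\zeta+G_z\,dW\big),\qquad\mu\in\mathcal E(\xi_1)\ \text{a.e.},\tag{20}$$
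where $\zeta$ has finite variation. Its cost is $E[\int|\mu|^2d\sigma+\int L_0(d\zeta)]$, with the second integral defined by homogeneity. Let $\underline\Lambda_S$ be the infimum of this cost. Lemma 4a), with a measurable choice of minimizer, gives $\underline\Lambda_S\le\Lambda_S$.

Fix $K_z$ such that $A_z+B_zK_z$ is Hurwitz, and let $\xi^0$ solve (19) with $v=K_z\xi^0$.

**Lemma 5.** Suppose that the nonlinearity is two-sided. For large $S$, there is an adapted smooth process $\eta$ that vanishes near $0$ and $S$, has each derivative bounded by a deterministic constant, and has the following property. The solution
$$\bar\xi=\xi^0+(\eta,\dot\eta,\dots,\eta^{(j-1)}),\qquad\bar v=K_z\xi^0+\eta^{(j)}$$
of (19) has cost at most $\underline\Lambda_S+C\sqrt S$, where $C$ is independent of $S$.

*Proof:* See Appendix B. ∎

**Theorem 3.** Suppose that (16) holds.

i) If the quadratic nonlinearity is two-sided and Assumption 2 holds, then $\Lambda=\lim_{S\to\infty}\Lambda_S/S$ exists in $(0,\infty)$, and
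$$J(g)=(\Lambda+o(1))\,g^{4j/(4j-1)}.$$

ii) If it is not two-sided and $F$ vanishes on $\ker\mathbf A$, then $J(g)/g^{4j/(4j-1)}\to\infty$.

*Proof:* Put
$$T=g^{-2/(4j-1)},\quad\sigma=t/T,\quad\tilde h=(\tilde x,\tilde u)=T^j(x,u),\quad\xi_i=T^{j+i-1}z_i,$$
and rescale $W$ to a Wiener process in time $\sigma$. While $x\in\mathbb B$,
$$d\xi_i=\xi_{i+1}\,d\sigma+T^{i-j}\big(T^{2j}\Pi N\,d\sigma+\Pi G\,dW\big)_i,\tag{21}$$
$$T^{-1}d\tilde x=(\mathbf A\tilde h+T^jN)\,d\sigma+T^{-j}G\,dW.\tag{22}$$
Here $T^{2j}N=N_2(\tilde h)+O(|x||\tilde h|^2)$ and $T^jN=O(|x||\tilde h|)$. We bound $T^{2j}J(g)$ from below in a), from above in b), and conclude in c).

*a) For every $S$, $\liminf_{g\to0}T^{2j}J(g)\ge\underline\Lambda_S/S$.* This step uses neither two-sidedness nor Assumption 2.

Suppose that $T^{2j}J(g)\to\lambda<\infty$ along a sequence. By (5), we may assume $T^{2j}E\,\ell\le\lambda+o(1)$ for $\sigma\in[0,S]$. By (6), $\sup|x|^2=O(T^{1-2j})$ in probability. Set $\tilde h=0$ after the first exit from $\mathbb B$. This affects an event of vanishing probability. Define
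$$H(\sigma)=\int_0^\sigma\tilde h,\qquad\Sigma(d\sigma)=\tilde h\tilde h^\top d\sigma.$$
By (21), $\xi$ differs uniformly by $o(1)$, in probability, from the solution of
$$d\xi=A_z\xi\,d\sigma+B_z\big(F[\Sigma(d\sigma)]+G_z\,dW\big)\tag{23}$$
with the same initial state. Since $E\int|\xi_1|^2d\sigma$ is bounded and the chain is observable from $\xi_1$, these initial states are tight.

The bound on $E\int|\tilde h|^2$ makes $H$ tight in the uniform topology and $\Sigma$ tight in the weak topology of measures. Pass to a subsequence on which $(\xi(0),H,\Sigma,W)$ converges in law, and use a Skorokhod representation. The solutions of (23) then converge boundedly and almost everywhere in time, almost surely. The limit $H$ has a derivative $\mu\in\mathcal L_2$. Weak lower semicontinuity and Fatou's lemma give
$$\Sigma'=\Sigma-\mu\mu^\top d\sigma\succeq0,\qquad E\operatorname{Tr}\Sigma([0,S])\le\lambda S.$$

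We now identify the constraints satisfied by the limit.

- Since $\boldsymbol\Pi\tilde h=(\xi_1,\xi_2/T,\dots,\xi_j/T^{j-1})$, we have $\boldsymbol\Pi\mu=\hat\xi_1$ and $\boldsymbol\Pi\Sigma\boldsymbol\Pi^\top=\hat\xi_1\hat\xi_1^\top d\sigma$.
- Integrating (22) and using $T^{-1}\sup|\tilde x|\to0$ gives $\mathbf A\mu=0$.
- Apply Itô's formula to $T^{-1}\phi\,\tilde x\tilde x^\top$, where $\phi\in C_c^\infty(0,S)$. The terms involving $\dot\phi$ and $N$ are bounded by $C(T^{-1}+\sup|x|)\int|\tilde h|^2$. The martingale is $O(T^{-j})$ in probability, and the Itô correction is $O(T^{1-2j})$. Hence $\operatorname{sym}(\mathbf A\Sigma\mathbf I^\top)=0$ on $(0,S)$.

Thus $\mu\in\mathcal E(\xi_1)$, and on $(0,S)$ the measure $\Sigma'$ satisfies the first two constraints of (17) with $a=0$. Setting $d\zeta=F[\Sigma'(d\sigma)]$ gives (20), with $\int L_0(d\zeta)\le\operatorname{Tr}\Sigma'((0,S))$.

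The increments of $W$ after $\sigma$ are independent of $\xi(0)$ and of the restrictions of $H,\Sigma,W$ to $[0,\sigma)$. This property survives convergence in law. So $W$ is a Wiener process for the right-continuous filtration generated by the limit. We have obtained a relaxed solution of cost at most $\lambda S$.

*b) Under the hypotheses of i), $\limsup_{g\to0}T^{2j}J(g)\le(\underline\Lambda_S+C\sqrt S)/(S-1)$.* Use the sets $\Omega(\rho)$ from Theorem 2 with $k=2$. Then
$$\rho_0\asymp T^{1-2j},\qquad|x|_{\rho_0}\asymp T^{2j-1}|x_s|+|\xi|.\tag{24}$$
We construct a cycle starting in $\Omega(\rho_0)$, where $|\xi(0)|\le C$.

Take a fresh copy of the process in Lemma 5, and use its Wiener process as the rescaled plant noise. Add the transient $e^{(A_z+B_zK_z)\sigma}\xi(0)$ to $\bar\xi$, and add $K_z$ times this transient to $\bar v$. By (18) and Cauchy–Schwarz, the cost remains at most $\underline\Lambda_S+C\sqrt S$. Also, $E|\bar\xi(S)|^2\le C$.

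Let $\theta$ be the first time $|\xi^0|=R$, capped at $S$. For large $R$, dominated convergence gives
$$E\theta\ge S-1,\qquad E|\bar\xi(\theta)|^2\le C,$$
with $C$ independent of $S$. Before $\theta$, the pair $(\bar\xi_1,\bar v)$ stays in a deterministic compact set. Choose a finite $\delta$-net $(a_l,v_l)$ of this set, and choose loops $h_l$ of a common length $\tau$ by Lemma 4b).

Divide the original time axis into cells of length $\tau$. At the start of each cell, select a net point nearest to $(\bar\xi_1,\bar v)$, and apply (12) with the loop $T^{-j}h_l$. Stop at the first cell boundary after $T\theta$, extending $\eta$ by zero if necessary. Abort earlier if either of the following occurs:

- the martingale part of $\xi-\bar\xi$ reaches size $T^{-1/4}$;
- one of the rescaled processes $W$ and $\int G\,dW$ moves by $T^{-1/4}$ within a cell.

Fix $S,R,\delta$ and let $g\to0$. As long as no abort has occurred and $|\xi-\bar\xi|\le1$, variation of constants and a continuity argument give
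$$|\tilde h|\le C_{S,R,\delta},\qquad T^{2j-1}|x_s'(t)|\le Ce^{-ct}+C_{S,R,\delta}T^{-1/4}.\tag{25}$$
Indeed, the first bound makes $N=O(T^{-2j})$, and the noise increments of $x'$ within a cell are at most $T^{1-2j-1/4}$. These imply the second bound, which in turn implies the first.

The pair $(\bar\xi_1,\bar v)$ moves by $o(1)$ within a cell. On a cell starting at original time $t$, we therefore have
$$\tilde h=\iota a_l+h_l+O\big(\delta+|\xi-\bar\xi|+e^{-ct}\big)+o(1).$$
The mean square of $\iota a_l+h_l$ is bounded independently of $\delta$. By Cauchy–Schwarz, the cell average of $F(\tilde h)-\bar v$ has norm at most
$$C_{S,R}\Big(\delta+\sup_{\text{cell}}|\xi-\bar\xi|+e^{-ct}\Big)+o(1).$$
The same expression bounds the cell average of $|\tilde h|^2-L(\bar\xi_1,\bar v)$ from above. A partial cell contributes $O(1/T)$ in rescaled time. Equation (21) and Grönwall's inequality now give
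$$\sup|\xi-\bar\xi|\le C_{S,R}\delta+o(1),\qquad\int|\tilde h|^2d\sigma\le\int_0^SL(\bar\xi_1,\bar v)\,d\sigma+C_{S,R}\delta+o(1),$$
with deterministic $o(1)$ terms. Choose $\delta$ so that $C_{S,R}\delta<1/2$. The provisional bound $|\xi-\bar\xi|\le1$ then holds throughout.

The martingale part of $\xi-\bar\xi$ has integrand $O(1/T)$, and there are $O(T)$ cells of rescaled length $\tau/T$. The abort probability is therefore $O(Te^{-c\sqrt T})$. After an abort, use Assumption 2 and Lemma 3 to return to $\Omega(\rho_0)$. This contributes $o(T^{1-2j})$ to the expected cost.

Without an abort, (11), (24), and (25) place the final state in $\Omega\big(C(1+|\bar\xi(\theta)|^2)\rho_0\big)$. Lemma 3 returns it to $\Omega(\rho_0)$ at expected cost at most $CT^{1-2j}$, with $C$ independent of $S$.

The cycle thus has expected cost at most $T^{1-2j}(\underline\Lambda_S+C\sqrt S)$. Its first phase has bounded length, with mean at least $T(S-1-o(1))$. Inequality (10) proves b).

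*c) Conclusion.* Under the hypotheses of i), Lemma 5 gives $\underline\Lambda_S\le\Lambda_S\le\underline\Lambda_S+C\sqrt S$, and linear feedback gives $\Lambda_S\le CS$. Letting $S\to\infty$ in a) and b) shows that both limits exist and agree. They are positive by Theorem 2.

For ii), choose $p\ne0$ with $p^\top Y(h)\le0$ for every loop. By Lemma 4b), $p^\top\zeta$ is nonincreasing in every relaxed solution of finite cost. Also, $G_z^\top p\ne0$, by (3) applied to the constant solution $\psi=\Pi^\top B_zp$.

Let $\phi(\sigma)=\phi_0(\sigma/S)$, where $\phi_0\in C_c^\infty(0,1)$ is nonnegative and nonzero. Since $F(\mu)=0$, (20) implies
$$(-1)^j\int\phi^{(j)}p^\top\xi_1\,d\sigma\le\int\phi\,p^\top G_z\,dW.$$
Taking expectations of negative parts gives
$$c\sqrt S\le CS^{1/2-j}\Big(E\int|\xi_1|^2d\sigma\Big)^{1/2}.$$
Hence $\underline\Lambda_S\ge cS^{2j}$, and a) proves ii). ∎

**Remark 3.** The controller in b) combines linear feedback with finitely many oscillations computed from (17). For a prescribed accuracy, these oscillations do not depend on $g$. Only their amplitude and scheduling change.

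## V. Main Result 4: Lagrangian and Nonholonomic Systems

### A. Underactuated Lagrangian Systems

Consider a smooth Lagrangian system without potential or friction,
$$\mathcal H(q)\,d\dot q+\mathcal C(q,\dot q)\dot q\,dt=\mathcal B(q)u\,dt+g\Gamma(q)\,dW,$$
with $x=(q,\dot q)$. Suppose that $\mathcal B(0)$ has full column rank $m<\dim q$ and that $\Gamma(0)$ has full row rank. Put $\mathcal Y=\mathcal H^{-1}\mathcal B$. Let the rows of $P$ be an orthonormal basis of $(\operatorname{Im}\mathcal Y(0))^\perp$. For $w\in\mathbb R^m$ and $\nu=\mathcal Y(0)w$, define the quadratic map
$$\mathcal Q(w)=P\big(\partial_q\mathcal Y(0)[\nu]\,w+\mathcal H(0)^{-1}\mathcal C(0,\nu)\nu\big).$$

**Corollary 2.** Every such system satisfies $J(g)\ge cg^{8/7}$. If $p^\top\mathcal Q$ takes both signs for every $p\ne0$ and Assumption 2 holds, then
$$J(g)=(\Lambda+o(1))g^{8/7},$$
where (19) has the convex running cost $L(a,v)=|a|^2+L_0(v)$. If $p^\top\mathcal Q$ is semidefinite for some $p\ne0$, then $J(g)/g^{8/7}\to\infty$.

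*Proof:* Assumption 1 holds, and (16) holds with $j=2$ and $z=(Pq,P\dot q)$. Moreover,
$$F=P\big(\partial_q\mathcal Y(0)[q]\,u-\mathcal H(0)^{-1}\mathcal C(0,\dot q)\dot q\big).$$
This vanishes on $\ker\mathbf A=\{\dot q=0,u=0\}$, so Lemma 4a) gives the formula for $L$.

Loops have the form $q=\mathcal Y(0)\alpha$, $u=\ddot\alpha$, with $\alpha$ compactly supported. Integration by parts gives the yield $-\int\mathcal Q(\dot\alpha)\,dt$. Taking $\alpha$ along one fixed direction shows that two-sidedness is equivalent to the stated sign condition. Apply Theorems 2 and 3. ∎

### B. Driftless Systems

Now let $f=0$, and suppose that the columns $X_1,\dots,X_m$ of $B$ are independent at $0$. The *degree of nonholonomy* is the least $k$ such that their Lie brackets of length at most $k$ span $\mathbb R^n$ at $0$. We do not assume (4) for this $k$.

We use the following facts from [17], [18]. There are smooth local coordinates $\chi_\alpha$, centered at $0$, with integer weights
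$$1=d_1=\dots=d_m<d_{m+1}\le\dots\le d_n=k,$$
such that every Taylor monomial of $X_i\chi_\alpha$ has weighted degree at least $d_\alpha-1$. The sub-Riemannian distance to $0$ is comparable to $[x]=\max_\alpha|\chi_\alpha|^{1/d_\alpha}$.

**Theorem 4.** If the degree of nonholonomy is $k$, with $2\le k<\infty$, then $J(g)\ge cg^{2k/(2k-1)}$. Under Assumption 2, $J(g)\asymp g^{2k/(2k-1)}$.

*Proof:* *a) Coordinates.* Write $\chi=(\chi',\chi'')$, where $\chi'$ contains the first $m$ coordinates. The matrix $(X_i\chi_l)_{l,i\le m}$ is invertible near $0$. For $\alpha>m$, we can therefore choose a smooth row vector $c_\alpha(\chi'')$ so that
$$\phi_\alpha=\chi_\alpha-c_\alpha(\chi'')\chi'$$
satisfies $X_i\phi_\alpha=0$ on $\{\chi'=0\}$ for every $i$.

Both $c_\alpha$ and $X_i\phi_\alpha$ have weighted order at least $d_\alpha-1$. Factoring out $\chi'$ gives
$$|\phi_\alpha-\chi_\alpha|\le C|\chi'|\,[x]^{d_\alpha-1},\qquad|X_i\phi_\alpha|\le C|x|\,[x]^{d_\alpha-2}.\tag{26}$$
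By the first inequality, replacing $\chi_\alpha$ by $\phi_\alpha$ changes $[x]$ only by a bounded factor. We make this replacement.

*b) Lower bound.* Put $a=g^{1/(2k-1)}$, $s=a^k$, and $T=a^{2-2k}$. Then $g\sqrt T=s$ and $s^2T=a^2$. Suppose that $J(g)<\bar J=\epsilon s^2$ along a sequence $g\to0$, with $\epsilon\le1$, and apply (5).

Let $\theta$ be the first exit time from $\{[x]<Ra\}$, capped at $T$. For $\alpha>m$ and $t\le\theta$, write
$$\phi_\alpha(x(t))=\phi_\alpha(x(0))+g\,\partial_x\phi_\alpha(0)G_0W(t)+e_\alpha(t).$$
Itô's formula, (26), and Doob's inequality give
$$E\sup_{t\le\theta}|e_\alpha|\le C\epsilon R^{d_\alpha-2}a^{d_\alpha}+Cs^2+CRas.$$
Since $s\le a^{d_\alpha}$, Markov's inequality bounds the probability of exit through these coordinates by $C/R^2+o(1)$. Inequality (6) gives the same bound for the first $m$ coordinates. Fix $R$ so that the exit probability is below $1/10$.

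Take $\alpha=n$, and apply (5) at both endpoints. With probability at least $1/2$,
$$|g\,\partial_x\phi_n(0)G_0W(T)|\le(C_R\sqrt\epsilon+o(1))s.$$
Since $\partial_x\phi_n(0)B_0=0$, Assumption 1 gives $\partial_x\phi_n(0)G_0\ne0$. The Gaussian variable on the left therefore has standard deviation at least $cs$. This is a contradiction for small $\epsilon$.

*c) Upper bound.* Take $s=\rho^{k/2}$, $\Omega(\rho)=s\mathbb B$, and $T(\rho)=\rho^{1-k}$. By the distance estimate, the noise-free system can be steered from $\Omega(\rho)$ to $0$ in unit time with $|u|\le C\sqrt\rho$. Apply such an input, chosen measurably, and then apply $u=0$ until time $T$.

With $\mathcal M=g\int G\,dW$, Grönwall's inequality bounds the deviation from the noise-free path by $C\sup|\mathcal M|$. Use the stopping rule from Theorem 2, with the unit-time maneuver in place of a loop. For small $\delta$, a success ends in $\Omega(\rho/2)$ and a slip ends in $\Omega(\rho)$. The cost is at most $C(\rho+s^2T)\le C\rho$.

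The probability estimates in Theorem 2 apply unchanged, with $\rho_0^{2k-1}\asymp g^2$. Lemma 3 gives $J(g)\le C\rho_0^k$. ∎

## VI. Examples

### A. Spacecraft Attitude Control with Two Torques

Consider $(\mathsf R,\omega)\in SO(3)\times\mathbb R^3$ with $\dot{\mathsf R}=\mathsf R[\omega]_\times$ and
$$\begin{aligned}d\omega_1&=(c_1\omega_2\omega_3+u_1)\,dt+g\,dW_1,\\d\omega_2&=(c_2\omega_3\omega_1+u_2)\,dt+g\,dW_2,\\d\omega_3&=c_3\omega_1\omega_2\,dt+g\,dW_3.\end{aligned}$$
The $c_i$ are the inertia ratios in Euler's equations, and $c_3=(I_1-I_2)/I_3\ne0$. Let $x=(q,\omega)$, where $q$ is the rotation vector.

*1) Recovery:* The noise-free system is globally controllable when $I_1\ne I_2$ [20]. Put $e_1=\omega_1-1$ and $e_2=\omega_2+c_3\omega_3$. Choose $u$ so that their drifts are $-e_1-c_3\omega_2\omega_3$ and $-e_2-c_3\omega_3$, respectively. Then $U=\omega_3^2+e_1^2+e_2^2$ satisfies $\mathscr LU\le-cU+C$, and $\ell\le C(1+U^2)$. Lemma 2 applies with a large multiple of $U^2$.

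*2) Optimal cost:* Here $z=(q_3,\omega_3)$ and $F=c_3\omega_1\omega_2$. The first constraint of (17) gives $\Sigma_{\omega_i\omega_i}=-\Sigma_{q_iu_i}$ for $i=1,2$. Thus
$$\operatorname{Tr}\Sigma\ge a^2+3(\Sigma_{\omega_1\omega_1}+\Sigma_{\omega_2\omega_2})\ge a^2+6|v|/|c_3|.$$
Equality holds for motions with $q_1=\pm q_2$ proportional to $\sin t$. Theorem 3 and Brownian scaling give
$$J(g)\sim\Lambda_*\,(6/|c_3|)^{6/7}\,g^{8/7},$$
where $\Lambda_*$ is the limit in Theorem 3 for the scalar system $\ddot\xi=v+\dot W$ with cost $\xi^2+|v|$.

*3) Unlimited torque:* The exponent does not improve if control effort is free. The function $z_*=(\mathsf R_{21}-\mathsf R_{12})/2$ satisfies $|z_*|\le|x|$ and $\dot z_*=\omega_3+O(|x|^2)$ globally. Suppose that $E|x|^2\le\bar J$ on $[0,T]$, with $T\ge1$. Integrating twice and taking the expected modulus gives
$$cgT^{3/2}\le\sqrt{\bar J}+CT^2\bar J.$$
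The choice $T=g^{-2/7}$ forces $\bar J\ge cg^{8/7}$. By the time shift, the optimal long-run mean squared error alone is therefore also of order $g^{8/7}$.

### B. Parking a Unicycle

On $\mathbb R^2\times S^1$, with heading $x_3\in(-\pi,\pi]$, consider
$$dx=(u_1\cos x_3,\ u_1\sin x_3,\ u_2)^\top dt+g\,dW.$$
The noise-free system is controllable. The point $e=(x_1+\cos x_3,x_2+\sin x_3)$ can be given noise-free velocity $-e$ with $|u|=|e|$. Hence Lemma 2 applies with a multiple of $|e|^2$.

Here $z=x_2$ and $F=u_1x_3$. The constraint $\Sigma_{u_1x_3}+\Sigma_{u_2x_1}=0$ gives $L(a,v)\ge a^2+4|v|$. Circles of unit frequency in the $(x_1,x_3)$ plane attain equality.

Problem (19) is now the classical singular control problem for Brownian motion. Its long-run optimum is attained by reflection at two symmetric barriers $\pm b$ [13]. Therefore
$$\Lambda=\min_{b>0}\Big(\frac{b^2}3+\frac2b\Big)=3^{2/3},\qquad J(g)\sim3^{2/3}g^{4/3}.$$

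## VII. Conclusion

When noise excites the uncontrollable modes, a contraction metric for the linearization is necessary for any steady-state cost below a small multiple of $g^{4/3}$. At a critical equilibrium, under two-sidedness and recovery, two integers determine the optimal exponent. For quadratic nonlinearities and integrator chains of equal length, an SDP also determines the limit problem that gives the optimal constant.

We have not obtained matching upper bounds for exponentially unstable uncontrollable modes or for general time-varying desired trajectories. For oscillatory modes, unequal chain lengths, and $k>2$, the leading constant remains open.

## Appendix A: Proof of Lemma 2

Let $\mathcal K$ be a compact set containing $\mathbb B$, outside which $\mathscr LV\le-\ell$. By compactness and continuous dependence, finitely many bounded open-loop inputs suffice to steer every point of $\mathcal K$ into $(r/2)\mathbb B$ without noise.

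Apply the appropriate input. Abandon the attempt if the state moves a fixed small distance from the noise-free path. Each attempt has bounded cost, ends in a fixed compact set, and succeeds with probability at least $1/2$ for small $g$.

After a failure, apply the given feedback until the state reaches $\mathcal K$. Properness of $V$ and Dynkin's formula exclude explosion and bound the expected cost of this return. The expected number of attempts is at most two. ∎

## Appendix B: Proof of Lemma 5

Since $\sup_\sigma E|\xi^0|^2\le C$, Lemma 4c) gives $\underline\Lambda_S\le CS$. Take a relaxed solution of cost at most $\underline\Lambda_S+1$, and construct $\xi^0$ from its Wiener process. Put $\eta_0=\xi_1-\xi_1^0$ and $b=F(\mu)-K_z\xi^0$. On the product of the probability space with $(0,S)$, we have $\eta_0\in\mathcal L_2$ and $b\in\mathcal L_1$. In the sense of distributions,
$$\eta_0^{(j)}=d\zeta+b\,d\sigma.$$

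Let $\varphi_\epsilon$ be a smooth probability density supported in $(0,\epsilon)$, with $\epsilon<1$. On $[1,S]$, the process $\eta_\epsilon=\varphi_\epsilon*\eta_0$ is adapted. Lemma 4a) and Jensen's inequality give
$$E\int_1^SL\big(\xi_1,F(\mu)+\varphi_\epsilon*d\zeta\big)\,d\sigma\le\underline\Lambda_S+1.$$
The pair $(\xi_1^0+\eta_\epsilon,K_z\xi^0+\eta_\epsilon^{(j)})$ differs from the pair in this integral by
$$(\eta_\epsilon-\eta_0,\ \varphi_\epsilon*b-b),$$
which tends to zero in $\mathcal L_2\times\mathcal L_1$. By (18), its cost on $[1,S]$ is at most $\underline\Lambda_S+2$ for small $\epsilon$.

Fix this $\epsilon$ and put $\hat\eta=\varphi_\epsilon*(\eta_0\mathbf 1_{\{|\eta_0|\le R\}})$. This process and each of its derivatives are deterministically bounded. As $R\to\infty$, they converge in $\mathcal L_2$ to those of $\eta_\epsilon$. For large $R$, the cost on $[1,S]$ is thus at most $\underline\Lambda_S+3$.

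Within distance $2\sqrt S$ of each end of $[1,S]$, choose a deterministic unit interval $I$ on which the expected cost is at most $C\sqrt S$. The lower bound on $L$ and the interpolation inequality
$$\int_I|\hat\eta^{(i)}|\le C\int_I\big(|\hat\eta|+|\hat\eta^{(j)}|\big),\qquad0\le i\le j,$$
give
$$E\int_I\Big(|\hat\eta|^2+\sum_{i=0}^j|\hat\eta^{(i)}|\Big)\le C\sqrt S.$$

Multiply $\hat\eta$ by a smooth cutoff of fixed shape that rises from zero to one inside the first interval and returns to zero inside the second. Call the result $\eta$. By Leibniz's rule and the upper bound on $L$, the two transitions cost at most $C\sqrt S$. Between them, the cost is unchanged. On the remaining set, of length $O(\sqrt S)$, only the cost of $\xi^0$ is paid. This proves the lemma. ∎
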